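# One Gaussian Integral Gives the Sample Complexity of Drifted Variance Exploding Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Wang, Jiang and Li [2024] added a drift to the variance exploding SDE (VESDE) and proved a total variation guarantee, with polynomial sample complexity, for the resulting reverse SDE sampler on compactly supported data. We give a short proof of their theorem. Each exact reverse step is a Gaussian mixture whose centers lie in a small set, and one Gaussian integral followed by Hoeffding's lemma compares this mixture with the sampler's step. The proof uses neither Girsanov's theorem nor regularity of the score. It also avoids the I–MMSE identity, on which recent short analyses of diffusion samplers rely. All constants are explicit, and the sample complexity improves by a factor of the dimension. We also make explicit a restriction on the early stopping time that the original statement omits, and show that some such restriction is necessary.

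## 1 Introduction

A diffusion model corrupts data with Gaussian noise and then undoes the corruption in small steps, using an estimate of the score. Its error has three sources: the starting distribution, the discretization and the estimated score. For variance exploding models, the first error decays only polynomially in the time horizon, which makes the three hard to balance.

Yang et al. [2024] address this with the drifted VESDE. Their main theorem (Theorem 5.2 there) bounds all three errors for the reverse SDE sampler and yields the sample complexity in their title (Corollary 5.4 there). Its proof follows Chen et al. [2023b]. It reverses the SDE in time, applies Girsanov's theorem after a truncation, and controls the movement of the score through a Hessian bound and a perturbation lemma of Lee et al. [2022].

Shorter analyses of related samplers are now available, notably those of Reeves and Pfister [2025] and Wainwright [2026]. These still follow the denoising error through the continuum of noise levels between two grid points. The sampler never visits those levels, which suggests a question:

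*Can the guarantee be proved by directly comparing two explicit distributions at each step?*

We show that it can. Our contributions are as follows.

1. We bound the divergence between an exact reverse step and a sampler step using one Gaussian integral and Hoeffding's lemma (Section 6).
2. Summing over the steps gives the main theorem of Yang et al. with explicit constants, and their sample complexity with one factor of $d$ removed (Section 5).
3. We show by example that their bound cannot hold for arbitrarily large early stopping times. Our bound covers every stopping time.

The complete proof of the main theorem is in Appendices A and B.

## 2 Related Work

We group earlier analyses by the tool that controls the discretization error.

**Analyses based on stochastic calculus.** Chen et al. [2023b] combine Girsanov's theorem with a Lipschitz score, and Chen et al. [2023a] weaken the smoothness requirement. Benton et al. [2023] use stochastic localization, while Conforti et al. [2023] compute the Itô differential of the score. These works treat the Ornstein–Uhlenbeck process, of which the drifted VESDE is a rescaling in space and time.

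**Analyses based on the denoising error.** The simplest earlier argument that we know is due to Reeves and Pfister [2025]. They express the divergence between two discrete chains through mutual information, and then apply the I–MMSE identity of Guo et al. [2005] and the monotonicity of the minimum mean squared error (MMSE). Wainwright [2026] bounds each step through the derivative of the MMSE, and Aghapour et al. [2026] also use an MMSE representation. The sampler of Reeves and Pfister and of Wainwright injects less noise than the one considered here, so their theorems do not apply to it directly. Several results in these two groups give better rates than ours and allow unbounded support.

**Direct comparisons of transition kernels.** Gaussian approximation of a reverse step, and the exact Gaussian law of that step given the data point, go back to Sohl-Dickstein et al. [2015] and Ho et al. [2020]. Adding up one-step divergences is standard; see Lu [2026]. Li et al. [2023] give a discrete-time analysis for a particular schedule by estimating density ratios on typical sets.

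The closest idea to ours is Theorem 3 of Reeves and Pfister [2025]. It views one step as a comparison of Gaussian smoothings with matched moments, and invokes estimates of Chen and Niles-Weed [2020], with an unspecified dimension-dependent constant. We use the classical device of computing a $\chi^2$-divergence from two independent copies of the mixing variable [Ingster and Suslina, 2003]. Bobkov et al. [2016, Section 17] make this computation for one-dimensional mixtures whose components differ in variance from the reference Gaussian. Our contribution is the observation that this device supplies the whole discretization analysis.

## 3 The Drifted VESDE on a Grid

This section writes the forward process and the sampler as the same recursion, driven by different inputs.

### 3.1 The Forward Process

Fix $T,\tau>0$ and a non-decreasing function $\beta_t$ on $[0,T]$ that is positive for $t>0$. The drifted VESDE is

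$$
\mathrm dX_t=-\frac{\beta_t}{\tau}X_t\,\mathrm dt+\sqrt{2\beta_t}\,\mathrm dB_t,\qquad X_0\sim q_0\ \text{on }\mathbb R^d .
$$

Let $q_t$ be the law of $X_t$. The process $X_t-m_tX_0$ is centered Gaussian and independent of $X_0$, with covariance $\sigma_t^2I$ at time $t$, where

$$
m_t=\exp\Big(-\frac1\tau\int_0^t\beta_u\,\mathrm du\Big),\qquad \sigma_t^2=\tau(1-m_t^2).
$$

Take an early stopping time $\delta\in(0,T)$ and a grid $0=t_0<\dots<t_K=T-\delta$ with largest step $\bar\gamma_K$. Set

$$
h_k=\int_{t_k}^{t_{k+1}}\beta_{T-t}\,\mathrm dt,\qquad a_k=e^{-h_k/\tau},\qquad v_k=\tau(1-a_k^2),\qquad c_k=2\tau(1-a_k).
$$

Let $Y_k=X_{T-t_k}$. The forward process obtains $Y_k$ from $a_kY_{k+1}$ by adding fresh Gaussian noise, which we write as $-\sqrt{v_k}Z_k$. Thus

$$
a_kY_{k+1}=Y_k+\sqrt{v_k}\,Z_k,\qquad Z_k\sim\mathcal N(0,I)\ \text{independent of }(X_0,Y_{k+1}). \tag{1}
$$

### 3.2 The Reverse SDE Sampler

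Let $s_k$ be the estimate of $\nabla\log q_{T-t_k}$. The sampler of Yang et al. [2024, Eq. (6) with $\eta=1$] starts from $\mathcal N(0,\sigma_T^2I)$ and follows

$$
\mathrm d\widetilde Y(t)=\beta_{T-t}\big\{\widetilde Y(t)/\tau+2s_k(\widetilde Y(t_k))\big\}\,\mathrm dt+\sqrt{2\beta_{T-t}}\,\mathrm dB_t,\qquad t\in[t_k,t_{k+1}].
$$

Write $\widetilde Y_k=\widetilde Y(t_k)$ and let $p_k$ be its law. Solving this linear equation gives the update

$$
a_k\widetilde Y_{k+1}=\widetilde Y_k+\sqrt{v_k}\,\widetilde Z_k,\qquad \widetilde Z_k\mid\widetilde Y_k\sim\mathcal N\Big(\frac{c_k}{\sqrt{v_k}}\,s_k(\widetilde Y_k),\,I\Big). \tag{2}
$$

**Notations and standard facts.** We identify laws with their densities, and $\widetilde O$ hides logarithmic factors. Besides Jensen's inequality, we use the following textbook facts [Polyanskiy and Wu, 2025; Hoeffding, 1963].

- KL divergence is convex, and it does not increase when the same map is applied to both laws.
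- *Chain rule:* $\mathrm{KL}(P_{Y,Z}\|Q_{Y,Z})=\mathrm{KL}(P_Y\|Q_Y)+\mathbb E_{y\sim P_Y}\mathrm{KL}(P_{Z|y}\|Q_{Z|y})$.
- *Pinsker's inequality:* $\mathrm{TV}(P,Q)^2\le\frac12\mathrm{KL}(P\|Q)$.
- *Hoeffding's lemma:* if $\mathbb EU=0$ and $U$ lies in an interval of length $\ell$, then $\mathbb Ee^U\le e^{\ell^2/8}$.

## 4 The Forward Convergence Rate

We make the same manifold hypothesis as Yang et al.

**Assumption 4.1.** Almost surely $X_0$ lies in a compact set that contains the origin and has diameter $R>1$.

**Theorem 4.2.** *Under Assumption 4.1, $\mathrm{KL}(q_T\|p_0)\le m_T^2R^2/(2\sigma_T^2)$.*

The proof is the usual convexity argument, as in Chen et al. [2023a] (Appendix A). Yang et al. state their bounds with the constant $\bar D=d\,\|\mathrm{Cov}[q_0]\|+\|\mathbb E[q_0]\|+R$. Since $R\le\bar D$ and $m_T\le1$, Pinsker's inequality recovers their forward rate $\bar D\sqrt{m_T}/\sigma_T$.

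## 5 The Polynomial Complexity with Reverse SDE

The score estimate needs to be accurate only where the sampler evaluates it.

**Assumption 5.1.** For $0\le k<K$, $\ \mathbb E\|s_k(Y_k)-\nabla\log q_{T-t_k}(Y_k)\|^2\le\epsilon_{\rm score}^2$.

**Theorem 5.2.** *Let Assumptions 4.1 and 5.1 hold, and put $\Lambda=\max\{R^2/\sigma_\delta^4,\ 4\sqrt d/\sigma_\delta^2\}$. For every $\tau$, $\beta$, $\delta$ and grid as in Section 3,*

$$
\mathrm{TV}(p_K,q_\delta)\le\frac{R\,m_T}{2\sigma_T}+\Lambda\,\beta_T\sqrt{\bar\gamma_KT}+\epsilon_{\rm score}\sqrt{\beta_TT}. \tag{3}
$$

*In particular, if $\beta_T\le\tau$, then with $C_\delta=\max\{1,4\sigma_\delta^2/R^2\}$,*

$$
\mathrm{TV}(p_K,q_\delta)\le\frac{\bar D\sqrt{m_T}}{\sigma_T}+C_\delta\,\frac{R^2\sqrt d}{\sigma_\delta^4}\sqrt{\bar\gamma_K\beta_T\tau T}+\epsilon_{\rm score}\sqrt{\beta_TT}. \tag{4}
$$

The theorem of Yang et al. is (4) without the factor $C_\delta$, for $\tau=T^2\ge1$ and $1\le\beta_t\le\max\{1,t^2\}$. In that setting $\beta_T\le\tau$, and $\sigma_\delta^2\le2\delta$ for $\delta\le1$. Hence $C_\delta=1$ for all $\delta\le1/8$, and (4) is exactly their inequality. The condition $\beta_T\le\tau$ also holds for the other schedules they discuss: $(\tau,\beta_t)=(1,1)$, $(T,1)$ and $(T,t)$.

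*Remark 5.3 (Large stopping times).* The original statement places no restriction on $\delta$, but its proof does. It uses $\|\nabla^2\log q_\delta\|\le(1+R^2)/\sigma_\delta^4$, which already for a point mass requires $\sigma_\delta^2\le1+R^2$. On that whole range $C_\delta\le8$, and the original proof likewise gives the bound only up to an absolute constant. With $\delta$ unrestricted, (4) is false if $C_\delta$ is replaced by any absolute constant (Appendix D).

**Corollary 5.4.** *Let Assumptions 4.1 and 5.1 hold, and let $\epsilon_{\rm TV},\epsilon_{W_2}\in(0,1]$. Take $T=3\ln(eR/\epsilon_{\rm TV})$, $\tau=T^2$ and $\beta_t=t^2$, and choose $\delta$ so that $\sigma_\delta^2=\epsilon_{W_2}^2/(d+R\sqrt d)$. Suppose that $\epsilon_{\rm score}\le\epsilon_{\rm TV}/T^{3/2}$. Then a uniform grid with*

$$
K=\Big\lceil\frac{\Lambda^2T^6}{\epsilon_{\rm TV}^2}\Big\rceil=\widetilde O\Big(\frac{R^4(d+R\sqrt d)^4}{\epsilon_{W_2}^8\,\epsilon_{\rm TV}^2}\Big)
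$$

*steps gives $\mathrm{TV}(p_K,q_\delta)\le3\epsilon_{\rm TV}$ and $W_2(q_\delta,q_0)\le\epsilon_{W_2}$.*

*If $\epsilon_{\rm TV}=\epsilon_{W_2}^2/R^2$, the output projected onto the ball $\mathrm B(0,R)$ is within $5\epsilon_{W_2}$ of $q_0$ in $W_2$, and $K=\widetilde O\big(R^8(d+R\sqrt d)^4/\epsilon_{W_2}^{12}\big)$.*

Both step counts are smaller by a factor of $d$ than those of Yang et al., because $R^2$ and $\sqrt d$ are not multiplied together in $\Lambda$.

## 6 The Mixture-based Analysis

By (1) and (2), it suffices to compare the conditional law of $Z_k$ given $Y_k$ with a Gaussian of identity covariance. That conditional law is a mixture of the following kind.

**Lemma 6.1.** *Let $\xi$ take values in a subset of $\mathbb R^d$ of diameter at most $D$, let $G\sim\mathcal N(0,I)$ be independent of $\xi$, and let $0\le\theta\le1/2$. If $p$ is the law of $\xi+\sqrt{1-\theta}\,G$, then for every $\mu\in\mathbb R^d$,*

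$$
\mathrm{KL}\big(p\,\|\,\mathcal N(\mu,I)\big)\le\tfrac12\|\mathbb E\xi-\mu\|^2+d\theta^2+\tfrac14D^4 .
$$

In step $k$, both $\theta$ and $D^2$ are of order $h_k$, so the last two terms are of order $h_k^2$. The fourth power of $D$ is essential. Convexity alone would give $D^2$, and the sum of those errors would not vanish as the grid is refined.

**Lemma 6.2.** *Let Assumptions 4.1 and 5.1 hold, and write $E_k=\mathrm{KL}(q_{T-t_k}\|p_k)$. If $\Lambda h_k\le1$, then*

$$
E_{k+1}\le E_k+2\Lambda^2h_k^2+2\epsilon_{\rm score}^2h_k .
$$

Theorem 5.2 follows by summing over $k$.

### 6.1 The Discussion on the Simplification

The table lists what each argument needs beyond basic properties of KL divergence and of Gaussian vectors.

| Argument | Formula for the divergence | Control of the discretization error |
|---|---|---|
| Yang et al. [2024] | Time reversal, Girsanov, truncation | Hessian, score perturbation and movement bounds |
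| Benton et al. [2023]; Conforti et al. [2023] | Time reversal, Girsanov | Itô calculus for the score |
| Reeves and Pfister [2025] | Markov property, mutual information | I–MMSE identity, monotonicity of the MMSE |
| This paper | One Gaussian integral | Hoeffding's lemma |

Our argument handles one pair of consecutive grid points at a time and never differentiates in time. Lemma 6.1 holds uniformly in the current state, so no typical set is needed. The same integral also absorbs the sampler's excess noise through the parameter $\theta$. This mismatch does not arise for the sampler of Reeves and Pfister, and would be an additional step in adapting their proof.

## 7 Conclusion

For compactly supported data, the guarantee for the drifted VESDE with reverse SDE reduces to one elementary fact: a Gaussian mixture with nearby centers is very close to the Gaussian with the same mean. This gives a short proof with explicit constants.

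**Future Work and Limitation.** Lemma 6.1 uses only the diameter of the mixing law, so it does not reach the best known dependence on $\delta$. It also needs a sampler that injects noise. We do not treat the separate Wasserstein bound of Yang et al. [2024, Theorem 6.1], which includes the probability flow ODE.

## References

A. Aghapour, E. Bayraktar, and Z. Zhang. Entropy-based dimension-free convergence and loss-adaptive schedules for diffusion models. arXiv:2601.21943, 2026.

J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. arXiv:2308.03686, 2023.

S. G. Bobkov, G. P. Chistyakov, and F. Götze. Rényi divergence and the central limit theorem. arXiv:1608.01805, 2016.

H.-B. Chen and J. Niles-Weed. Asymptotics of smoothed Wasserstein distances. arXiv:2005.00738, 2020.

H. Chen, H. Lee, and J. Lu. Improved analysis of score-based generative modeling: User-friendly bounds under minimal smoothness assumptions. *ICML*, 2023a.

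S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. R. Zhang. Sampling is as easy as learning the score: Theory for diffusion models with minimal data assumptions. *ICLR*, 2023b.

G. Conforti, A. Durmus, and M. Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. arXiv:2308.12240, 2023.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51(4), 2005.

J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

H. Lee, J. Lu, and Y. Tan. Convergence for score-based generative modeling with polynomial complexity. *NeurIPS*, 2022.

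G. Li, Y. Wei, Y. Chen, and Y. Chi. Towards faster non-asymptotic convergence for diffusion-based generative models. arXiv:2306.09251, 2023.

J. Lu. A mathematical introduction to diffusion models. arXiv:2607.01693, 2026.

Y. Polyanskiy and Y. Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

G. Reeves and H. D. Pfister. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.

J. Sohl-Dickstein, E. Weiss, N. Maheswaranathan, and S. Ganguli. Deep unsupervised learning using nonequilibrium thermodynamics. *ICML*, 2015.

M. J. Wainwright. Denoising growth complexity: Data geometry and certified schedules for diffusion sampling. arXiv:2607.26285, 2026.

R. Yang, Z. Wang, B. Jiang, and S. Li. Leveraging drift to improve sample complexity of variance exploding diffusion models. *NeurIPS*, 2024.

# Appendix

## A The Proof of the Forward Convergence Rate

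**Proof of Theorem 4.2.** The law $q_T$ is a mixture of the laws $\mathcal N(m_TX_0,\sigma_T^2I)$, and $\|X_0\|\le R$. By convexity,

$$
\mathrm{KL}(q_T\|p_0)\le\mathbb E\,\frac{\|m_TX_0\|^2}{2\sigma_T^2}\le\frac{m_T^2R^2}{2\sigma_T^2}.\qquad\blacksquare
$$

## B The Proof of the Convergence Guarantee

**Proof of Lemma 6.1.** Let $\varphi_w$ be the density of $\mathcal N(0,wI)$. The function $z\mapsto\ln[\varphi_1(z-\mathbb E\xi)/\varphi_1(z-\mu)]$ is affine, so its mean under $p$ is $\frac12\|\mathbb E\xi-\mu\|^2$. It therefore suffices to treat $\mu=\mathbb E\xi$. After a translation, $\mu=\mathbb E\xi=0$, and then $\|\xi\|\le D$.

For $x,x'\in\mathbb R^d$, completing the square around $z=(x+x')/(1+\theta)$ gives

$$
\int\frac{\varphi_{1-\theta}(z-x)\,\varphi_{1-\theta}(z-x')}{\varphi_1(z)}\,\mathrm dz=(1-\theta^2)^{-d/2}\exp\Big(\frac{2\langle x,x'\rangle-\theta\|x\|^2-\theta\|x'\|^2}{2(1-\theta^2)}\Big).
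$$

Let $\xi'$ be an independent copy of $\xi$, so that $p(z)^2=\mathbb E[\varphi_{1-\theta}(z-\xi)\varphi_{1-\theta}(z-\xi')]$. Apply Jensen's inequality and drop the two non-positive terms in the exponent:

$$
\mathrm{KL}(p\|\varphi_1)\le\ln\int\frac{p^2}{\varphi_1}\le-\frac d2\ln(1-\theta^2)+\ln\mathbb E\exp\Big(\frac{\langle\xi,\xi'\rangle}{1-\theta^2}\Big).
$$

Since $\theta\le1/2$, the first term is at most $d\theta^2$. Given $\xi'$, the remaining exponent has mean zero and lies in an interval of length at most $D\|\xi'\|/(1-\theta^2)\le\frac43D^2$. By Hoeffding's lemma, the second term is at most $\frac29D^4\le\frac14D^4$. $\blacksquare$

**Proof of Lemma 6.2.** Drop the index $k$ from $h,a,v,c,s,Y,Z$, and write $m,\sigma,q$ for their values at time $T-t_k$. Put $\theta=v/\sigma^2$. We have $\sigma_\delta^2\le\sigma^2\le\tau$, $v\le2h$ and $h\le1/\Lambda\le\sigma_\delta^2/4$. Hence

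$$
\theta\le\frac{2h}{\sigma_\delta^2}\le\frac12,\qquad \frac{c^2}{v}=4\tau\tanh\frac h{2\tau}\le2h,\qquad 0\le\frac{c-v}{v}=\frac{1-a}{1+a}\le\frac v\tau\le\theta. \tag{5}
$$

*The exact step.* Let $S=(mX_0-Y)/\sigma^2\sim\mathcal N(0,\sigma^{-2}I)$. Differentiating $q(y)=\mathbb E\,\varphi_{\sigma^2}(y-mX_0)$ gives Tweedie's formula, $\nabla\log q(Y)=\mathbb E[S\mid Y]$. In particular, $\mathbb E\|\nabla\log q(Y)\|^2\le d/\sigma^2$.

By (1), the pair $(S,Z)$ is centered Gaussian and independent of $X_0$, with cross-covariance $(\sqrt v/\sigma^2)I$. So $Z-\sqrt v\,S$ is uncorrelated with $S$ and has covariance $(1-\theta)I$. That is,

$$
Z=\sqrt v\,S+\sqrt{1-\theta}\,G,\qquad G\sim\mathcal N(0,I)\ \text{independent of }(X_0,Y).
$$

Given $Y$, the vector $\xi=\sqrt v\,S$ has mean $\sqrt v\,\nabla\log q(Y)$. By Assumption 4.1 and $m\le1$, it lies in a set of diameter at most $D=\sqrt v\,R/\sigma^2$.

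*The comparison.* Recursions (1) and (2) apply the same map to $(Y_k,Z_k)$ and to $(\widetilde Y_k,\widetilde Z_k)$. The chain rule, with Lemma 6.1 applied conditionally on $Y$, therefore gives

$$
E_{k+1}\le E_k+\frac1{2v}\,\mathbb E\|v\nabla\log q(Y)-c\,s(Y)\|^2+d\theta^2+\frac{v^2R^4}{4\sigma^8}.
$$

Write $v\nabla\log q-cs=c(\nabla\log q-s)-(c-v)\nabla\log q$. By Assumption 5.1 and (5), the expectation term is at most

$$
\frac{c^2}{v}\,\epsilon_{\rm score}^2+\frac{(c-v)^2}{v}\cdot\frac d{\sigma^2}\le2h\,\epsilon_{\rm score}^2+d\theta^3 .
$$

Finally,

$$
d\theta^3+d\theta^2+\frac{v^2R^4}{4\sigma^8}\le\Big(\frac{8d}{\sigma_\delta^4}+\frac{R^4}{\sigma_\delta^8}\Big)h^2\le2\Lambda^2h^2.\qquad\blacksquare
$$

**Proof of Theorem 5.2.** Since $\beta$ is non-decreasing, $\sum_kh_k\le\beta_TT$ and $\sum_kh_k^2\le\beta_T^2\bar\gamma_KT$. If $\Lambda h_k>1$ for some $k$, the middle term of (3) exceeds $1$ and the bound is trivial. Otherwise, Theorem 4.2 and Lemma 6.2 give

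$$
\mathrm{KL}(q_\delta\|p_K)=E_K\le\frac{m_T^2R^2}{2\sigma_T^2}+2\Lambda^2\beta_T^2\bar\gamma_KT+2\epsilon_{\rm score}^2\beta_TT .
$$

Pinsker's inequality and subadditivity of the square root yield (3). For (4), use $R\le\bar D$, $m_T\le\sqrt{m_T}$, $\beta_T\le\sqrt{\beta_T\tau}$ and $\Lambda\le C_\delta R^2\sqrt d/\sigma_\delta^4$. $\blacksquare$

## C The Proof of the Sample Complexity

**Proof of Corollary 5.4.** Here $m_T=e^{-T/3}=\epsilon_{\rm TV}/(eR)$ and $T\ge3$. Thus $\sigma_T>1$, and the required $\delta\in(0,T)$ exists. Since $\bar\gamma_K\le T/K$, each term of (3) is at most $\epsilon_{\rm TV}$. Since $\sqrt d\,\sigma_\delta^2\le1$, we have $\Lambda\le4R^2/\sigma_\delta^4$, which gives the stated order of $K$.

Next, $1-m_\delta\le\sigma_\delta^2/\tau\le\sigma_\delta^2\le1/R$. The coupling $(X_\delta,X_0)$ gives

$$
W_2^2(q_\delta,q_0)\le(1-m_\delta)^2R^2+d\sigma_\delta^2\le(R+d)\sigma_\delta^2\le\epsilon_{W_2}^2 .
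$$

For the last claim we use the projection argument of Chen et al. [2023b]. The projection $\Pi$ onto $\mathrm B(0,R)$ is $1$-Lipschitz, fixes $q_0$, and has range of diameter $2R$. A maximal coupling of $p_K$ and $q_\delta$ gives

$$
W_2(\Pi_\#p_K,q_0)\le2R\sqrt{\mathrm{TV}(p_K,q_\delta)}+W_2(q_\delta,q_0)\le(2\sqrt3+1)\,\epsilon_{W_2}\le5\epsilon_{W_2}.\qquad\blacksquare
$$

## D The Need for a Restriction on the Stopping Time

Let $d=1$ and let $q_0$ be uniform on $\{0,2\}$. Take $\tau=T^2$, $\beta_t=\max\{1,t^2\}$, $\delta=T/2$, $K=1$ and the exact score, and let $T\to\infty$. Then $\sigma_\delta/T\to1$ and $\sigma_T/T\to1$. The right-hand side of (4), with $C_\delta$ replaced by a fixed constant, is therefore $O(1/T)$.

By (2), the output contains independent Gaussian noise of variance $v_0/a_0^2=T^2(e^{7T/12}-1)$. Hence $p_1([-T^2,T^2])\to0$. On the other hand, $\mathbb EX_\delta^2\le4+T^2$, so $q_\delta([-T^2,T^2])\to1$ by Markov's inequality. Thus $\mathrm{TV}(p_1,q_\delta)\to1$, as claimed in Remark 5.3.
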